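\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}_b}
\newcommand{\K}{\mathcal{K}_D}
\newcommand{\Cp}{\mathfrak{C}_p}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\sna}{\sigma_{\mathrm{na}}}
\newcommand{\fh}{\widehat{f}^{(\tau)}}

\title{A leave-one-out proof of the adaptive rate\\ for linear prediction with missing values}
\author{Claude}
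\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates may be missing, a natural predictor fits one linear regression for each missing pattern seen often enough. Ayme, Boyer, Dieuleveut and Scornet showed that its excess risk is governed by $\sum_m p_m\wedge(d/n)$, where $p_m$ is the probability of pattern $m$. Their proof applies a theorem from empirical process theory to subsamples of random size, and then integrates over these sizes. We give a short, self-contained proof. Running a leave-one-out argument before the sample is split shows that each pattern costs at most the rank of its design matrix, and the rate follows because a rank exceeds neither the number of rows nor the number of columns. The resulting bound has explicit constants, saves a logarithmic factor, and remains valid without thresholding.
\end{abstract}

\section{Introduction}

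With $d$ covariates, each of which may be absent, a regression problem splits into as many as $2^d$ subproblems, one per missing pattern. Solving them separately requires no model of the missingness, but leaves most of them with very few observations. Such patterns are also rare at test time, so the risk should depend on how concentrated the pattern distribution $p$ is. The main result of \citet[Theorem~4.1]{ayme} makes this precise, for every missingness mechanism, through the complexity $\Cp(\tau)=\sum_m p_m\wedge\tau$. The purpose of this paper is to give an elementary proof of that theorem.

\textbf{Related work.}
\citet{lemorvan} bound the risk of pattern-by-pattern least squares by a quantity exponential in $d$. \citet{ayme} introduce the thresholded predictor, the complexity $\Cp$ and the adaptive bound, and \citet{reyero} carry these notions over to classification. The original proof, which is the only one we know, is built on Theorem~11.3 of \citet{gyorfi}. That theorem relies in turn on symmetrization and covering numbers.

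For complete data, \citet[Theorem~1]{mourtada} sharpen the bound of \citet{gyorfi} by a leave-one-out argument descending from \citet{forster}. Theirs is the closest earlier proof, and our Lemma~\ref{lem:loo} is a fixed-design version of it: the use of leverage scores to pay for clipping is taken from them. Related computations appear in \citet{tan}. We obtain the leave-one-out identity by the substitution argument of \citet{craven}, which avoids the Sherman--Morrison formula and any separate treatment of singular designs. Counting rare patterns in an enlarged sample is the idea behind the Good--Turing estimator \citep{good}.

\textbf{Contributions.}
Our contribution is to leave one observation out of the \emph{whole} sample, and only then to separate the patterns. All the subsample sizes are then frozen by a single conditioning, and none of them appears in a denominator. First, we state the fixed-design inequality that this requires (Section~\ref{sec:loo}). Second, we deduce the theorem of \citet{ayme} for the same predictor, under the same assumptions and for all their thresholds, with a smaller bound (Section~\ref{sec:main}). We also resolve a misprint in one of their tuning parameters. The appendices contain complete proofs, which use none of the results cited above.

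\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\wedge$, $\vee$ for minimum and maximum. The symbol $\lesssim$ hides a universal constant. Clipping at level $L$ is denoted by $T_Lu=(-L)\vee(u\wedge L)$. Results of \citet{ayme} are numbered as in their arXiv version.

\section{Prediction with missing values}

\subsection{Setting}

Let $(X,M,Y)$ take values in $\R^d\times\M\times\R$, where $\M=\{0,1\}^d$ and $M_j=1$ means that $X_j$ is missing. Put $\obs(m)=\{j:m_j=0\}$, $p_m=\P(M=m)$ and $Z=(X_{\obs(M)},M)$. The dependence between $M$ and $(X,Y)$ is arbitrary. The training set $\mathcal{D}_n$ consists of $n$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$.

\subsection{Bayes predictor and assumptions}

Let $f^\star(Z)=\E[Y|Z]$ and $f^\star_m=f^\star(\cdot,m)$. A predictor $\widehat f$ has excess risk
\[
\mathcal{E}(\widehat f)=\E\big[(\widehat f(Z)-f^\star(Z))^2\,\big|\,\mathcal{D}_n\big].
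\]
Let $\F$ be the space of functions $f$ such that each $f(\cdot,m)$ is affine, and set
\[
\sna^2=\sup_{z\in\mathrm{Supp}(Z)}\mathbb{V}[Y|Z=z],\qquad
A_{\F}=\inf_{f\in\F}\E\big[(f(Z)-f^\star(Z))^2\big].
\]
We take $\sna<\infty$, since the bounds below are otherwise trivial. The hypotheses are Assumptions~9 and~10 of \citet{ayme}.

\begin{assumption}[Sub-Gaussian covariates]\label{ass:tail}
For some $\gamma>0$, every $j\in[d]$ and every $s>0$, we have $(\E X_j)^2\le\gamma$ and $\P(|X_j-\E X_j|>s)\le e^{-s^2/(2\gamma)}$.
\end{assumption}

\begin{assumption}[Lipschitz Bayes predictors]\label{ass:lip}
For some $B>0$, every $f^\star_m$ satisfies $|f^\star_m(0)|\le B$ and $|f^\star_m(x)-f^\star_m(x')|\le B\|x-x'\|_\infty$ for all $x,x'$.
\end{assumption}

Given a radius $D$, we put
\[
\K=\{(x_{\obs(m)},m):\|x_{\obs(m)}\|_\infty\le D\},\qquad L=(D+1)(B+1).
\]
Assumption~\ref{ass:lip} is used only through the inequality
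\begin{equation}\label{eq:growth}
|f^\star(Z)|\le B\,(1+\|X_{\obs(M)}\|_\infty),
\end{equation}
which gives in particular $|f^\star|\le L$ on $\K$.

\section{A fixed-design bound on the leave-one-out error}\label{sec:loo}

Suppose that each coordinate of a noisy vector is predicted from the others by least squares, and then clipped. The total error is controlled by the dimension of the model.

\begin{lemma}\label{lem:loo}
Let $I$ be a finite set and $V$ a linear subspace of $\R^I$. Let $y=\theta+\varepsilon$, where $\theta\in[-L,L]^I$ is deterministic and the $\varepsilon_i$ are independent and centered, with variances at most $\sigma^2$. For each $i\in I$, take any measurable choice of
\[
v^{(i)}\in\operatorname*{arg\,min}_{v\in V}\sum_{j\ne i}(v_j-y_j)^2,
\]
and let $u_i$ be its $i$-th coordinate. Then
\[
\E\sum_{i\in I}(T_Lu_i-\theta_i)^2\le\min_{v\in V}\|v-\theta\|_2^2+(\sigma^2+8L^2)\dim V.
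\]
\end{lemma}

The proof is in Appendix~\ref{app:loo}. The minimizers need not be unique, so the lemma applies equally to patterns with fewer observations than covariates. The noise level $\sigma$ may also exceed the clipping level $L$.

\section{Main result: the adaptive bound as a count of dimensions}\label{sec:main}

\subsection{The thresholded predictor and its risk}

We recall the predictor of \citet{ayme}. For $m\in\M$, let $\widetilde f_m$ be any measurably chosen affine function $g$ minimizing
\[
\sum_{i\in[n]:\ M_i=m,\ Z_i\in\K}\big(g(X_{i,\obs(m)})-Y_i\big)^2,
\]
with $\widetilde f_m=0$ if the sum is empty. Let $\widehat p_m=|\{i\in[n]:M_i=m\}|/n$. For a threshold $\tau\in[0,1]$, define
\[
\fh(Z)=\widetilde f_M(X_{\obs(M)})\,\ind_{\widehat p_M>\tau}.
\]
With $\Cp(\tau)=\sum_{m\in\M}p_m\wedge\tau$, their Theorem~4.1 states that, for thresholds $\tau\ge1/n$,
\begin{equation}\label{eq:original}
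\E\big[\mathcal{E}(T_L\fh)\big]\lesssim(\log n+1)(\sna^2\vee L^2)\Big(1\vee\frac{d}{n\tau}\Big)\Cp(\tau)+A_{\F},
\end{equation}
and that the right-hand side is smallest at $\tau=d/n$. Their choice of $D$ is discussed in Section~\ref{sec:radius}. We prove the following.

\begin{theorem}\label{thm:main}
Grant Assumptions~\ref{ass:tail} and~\ref{ass:lip}, and let $D\ge\sqrt\gamma\,(1+\sqrt{2\log n})$. For every $\tau\in[0,1]$,
\begin{equation}\label{eq:main}
\E\big[\mathcal{E}(T_L\fh)\big]\le2(\sna^2+8L^2)\,\Cp\Big(\tau\vee\frac dn\Big)+12L^2\,\frac dn+A_{\F}.
\end{equation}
Consequently, for every $\tau\in(0,1]$,
\begin{equation}\label{eq:tau}
\E\big[\mathcal{E}(T_L\fh)\big]\le30\,(\sna^2\vee L^2)\Big(1\vee\frac{d}{n\tau}\Big)\Cp(\tau)+A_{\F},
\end{equation}
and this right-hand side, as a function of $\tau>0$, is smallest at $\tau=d/n$. If $d\le n$, then for every $\tau\in[0,d/n]$,
\begin{equation}\label{eq:opt}
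\E\big[\mathcal{E}(T_L\fh)\big]\le30\,(\sna^2\vee L^2)\,\Cp\Big(\frac dn\Big)+A_{\F}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:tau} is \eqref{eq:original} without the factor $\log n+1$ and with constant one in front of $A_{\F}$. The level $L$ still grows with $n$, as it does in \eqref{eq:original}.

The proof, in Appendix~\ref{app:main}, explains the form of $\Cp$. Take $\tau=d/n$, draw $n+1$ observations, and predict each from the others. Suppose that pattern $m$ occurs $N_m$ times. If it fails the threshold, it incurs at most $N_m\le d+1$ bounded errors inside $\K$. If it passes, Lemma~\ref{lem:loo} charges it the rank of a matrix with at most $N_m$ rows and $d+1$ columns. Either way its cost is at most of order $N_m\wedge(d+1)$. Taking expectations and dividing by $n+1$ gives $p_m\wedge(d/n)$, up to a factor two.

\subsection{Examples}

By \eqref{eq:opt}, the rate $\Cp(d/n)$ is attained without any thresholding. This has two consequences.

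\begin{example}[Arbitrary patterns]
Since $\Cp(d/n)\le2^dd/n$, taking $\tau=0$ in \eqref{eq:main} gives the distribution-free rate of \citet[Theorem~3.1]{ayme}, which thus needs no separate argument.
\end{example}

\begin{example}[One frequent pattern]
Let $2d\le n<2^d$. Give one pattern the probability $1-d/n$, and spread the rest evenly over $n$ other patterns. At $\tau=1/n$, the rate in \eqref{eq:original} is $d\,\Cp(1/n)=d(d+1)/n$. The rate in \eqref{eq:opt} is $\Cp(d/n)=2d/n$.
\end{example}

\subsection{Choice of the radius}\label{sec:radius}

\citet{ayme} prove \eqref{eq:original} with $D=\sqrt\gamma+\sqrt{4\gamma\log n}$ (see their Appendices~A.3 and~B.2). Theorem~\ref{thm:main} covers this radius for every $\gamma$. Their statement displays $D=\sqrt\gamma(1+\sqrt{\gamma\log n})$ instead, which Theorem~\ref{thm:main} covers whenever $\gamma\ge2$. The displayed value must be a misprint, because the bound fails for it in all the remaining cases.

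\begin{propo}\label{prop:radius}
Fix $\gamma\in(0,2)$ and let $D=\sqrt\gamma(1+\sqrt{\gamma\log n})$. There is a sequence of problems indexed by $n$, satisfying Assumptions~\ref{ass:tail} and~\ref{ass:lip}, for which at $\tau=d/n$ the right-hand side of \eqref{eq:original} tends to zero while the left-hand side is at least $1-o(1)$.
\end{propo}

The example is given in Appendix~\ref{app:radius}. It plays no part in the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with earlier arguments}

Table~\ref{tab:compare} lists the ingredients of the original proof and what replaces them.

\begin{table}[h]
\centering
\begin{tabular}{p{0.19\linewidth}p{0.41\linewidth}p{0.29\linewidth}}
\toprule
Task & \citet{ayme} & This paper\\
\midrule
One regression & Theorem 11.3 of \citet{gyorfi}, quoted & One projection identity (Lemma~\ref{lem:loo}), proved\\[3pt]
Restriction to $\K$ & Law of the retained subsample and an inverse binomial moment (Lemmas A.1 and A.4, Corollary A.3) & Conditioning on all the $Z_i$\\[3pt]
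Pattern counts and threshold & Inverse moments again, a lower tail bound, and a split on $p_m$ (Lemma B.1) & $\E[N\wedge k]\le(\E N)\wedge k$\\[3pt]
Error outside $\K$ & Tail bound, fourth moments and Cauchy--Schwarz (Lemma A.5, Appendix A.3) & One tail integral\\
\bottomrule
\end{tabular}
\caption{The two proofs of \eqref{eq:original}.}
\label{tab:compare}
\end{table}

One could also shorten the original proof by substituting Theorem~1 of \citet{mourtada} for the theorem of \citet{gyorfi}. The former is stated for the minimum-norm solution, clipped at a level whose square dominates $\E[Y^2|X]$, so it would first have to be adapted. More importantly, the substitution changes only the first row of Table~\ref{tab:compare}. It still yields $d$ divided by a random sample size, which must be integrated and combined with the probability of failing the threshold. Leaving out before splitting removes those steps.

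\section{Conclusion}

The complexity $\Cp(d/n)$ arises as a bound on the expected rank, per observation, of the pattern-by-pattern design. Seen this way, the adaptive bound of \citet{ayme} follows from a projection identity and a count. The threshold is not needed for the rate, although their experiments show that it can help in practice. We have not revisited their minimax lower bound, which is a separate result.

\appendix

\section{Proof of Lemma~\ref{lem:loo}}\label{app:loo}

Let $H$ be the orthogonal projector onto $V$, and let $h_i=H_{ii}$. Then $h_i=\sum_jH_{ij}^2\ge0$ and $\sum_ih_i=\dim V$.

Let $y^{(i)}$ be the vector $y$ with its $i$-th coordinate replaced by $u_i$. Over $v\in V$, both terms of
\[
\|v-y^{(i)}\|_2^2=\sum_{j\ne i}(v_j-y_j)^2+(v_i-u_i)^2
\]
are minimized at $v^{(i)}$, so $v^{(i)}=Hy^{(i)}$. The $i$-th coordinate of this equality is $u_i=h_iu_i+\sum_{j\ne i}H_{ij}y_j$, that is,
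\begin{equation}\label{eq:identity}
(1-h_i)(u_i-\theta_i)=(H\theta-\theta)_i+\sum_{j\ne i}H_{ij}\varepsilon_j.
\end{equation}
Since $|\theta_i|\le L$, the error $|T_Lu_i-\theta_i|$ is at most $|u_i-\theta_i|$ and at most $2L$. As $1\le(1-h_i)^2+2h_i$, we get
\[
(T_Lu_i-\theta_i)^2\le(1-h_i)^2(u_i-\theta_i)^2+8L^2h_i.
\]
The last sum in \eqref{eq:identity} is centered, with variance at most $\sigma^2h_i$. Therefore
\[
\E(T_Lu_i-\theta_i)^2\le(H\theta-\theta)_i^2+(\sigma^2+8L^2)h_i.
\]
Sum over $i$, and use $\|H\theta-\theta\|_2=\min_{v\in V}\|v-\theta\|_2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $t=\tau\vee(d/n)$. Write $\E[\mathcal{E}(T_L\fh)]=R_{\rm in}+R_{\rm out}$, where the two terms are the contributions of the events $Z\in\K$ and $Z\notin\K$.

\medskip\noindent\textbf{Step 1: Leaving one observation out.}
Draw $n+1$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$. Let $\widehat f_{-i}$ be the predictor $\fh$ trained on all of them but the $i$-th, and set
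\begin{gather*}
\ell_i=\big(T_L\widehat f_{-i}(Z_i)-f^\star(Z_i)\big)^2,\\
N_m=|\{i\in[n+1]:M_i=m\}|,\qquad I_m=\{i\in[n+1]:M_i=m,\ Z_i\in\K\}.
\end{gather*}
Each $\widehat f_{-i}$ is trained on $n$ i.i.d.\ observations independent of $Z_i$. Hence $\E[\ell_i\ind_{Z_i\in\K}]=R_{\rm in}$ for every $i$, and
\begin{equation}\label{eq:exchange}
(n+1)R_{\rm in}=\sum_{m\in\M}\E\sum_{i\in I_m}\ell_i.
\end{equation}

\medskip\noindent\textbf{Step 2: The cost of one pattern.}
Fix $f\in\F$ and $m\in\M$, and condition on $Z_1,\dots,Z_{n+1}$. This fixes $N_m$ and $I_m$. The $Y_i$ remain independent, with means $f^\star(Z_i)$ and variances at most $\sna^2$, and $|f^\star(Z_i)|\le L$ for $i\in I_m$. Whichever $i\in I_m$ is left out, pattern $m$ occurs $N_m-1$ times in the training set, so the threshold acts in the same way for all of them.
\begin{itemize}
\item If $N_m-1\le n\tau$, then $\widehat f_{-i}(Z_i)=0$ for all $i\in I_m$. Thus $\sum_{i\in I_m}\ell_i\le L^2N_m$, and $N_m\le nt+1$.
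\item Otherwise, for each $i\in I_m$, the function $\widehat f_{-i}(\cdot,m)$ is a least-squares fit on $I_m\setminus\{i\}$. Lemma~\ref{lem:loo} applies with $I=I_m$, $y_i=Y_i$, $\theta_i=f^\star(Z_i)$ and $V=\{(g(Z_i))_{i\in I_m}:g\in\F\}$. Here $\dim V\le N_m\wedge(d+1)\le N_m\wedge(nt+1)$.
\end{itemize}
In both cases,
\[
\E\Big[\sum_{i\in I_m}\ell_i\,\Big|\,Z_1,\dots,Z_{n+1}\Big]\le\sum_{i\in I_m}\big(f(Z_i)-f^\star(Z_i)\big)^2+(\sna^2+8L^2)\big(N_m\wedge(nt+1)\big).
\]
Since $\E N_m=(n+1)p_m$ and $nt\ge1$,
\[
\E\big[N_m\wedge(nt+1)\big]\le\big((n+1)p_m\big)\wedge(2nt)\le2(n+1)(p_m\wedge t).
\]
Insert these bounds in \eqref{eq:exchange}, recalling that the sets $I_m$ are disjoint. Dividing by $n+1$ and taking the infimum over $f$ gives
\[
R_{\rm in}\le A_{\F}+2(\sna^2+8L^2)\,\Cp(t).
\]

\medskip\noindent\textbf{Step 3: The error outside $\K$.}
Let $W=(\|X\|_\infty-D)\vee0$. Assumption~\ref{ass:tail}, a union bound and $D-\sqrt\gamma\ge\sqrt{2\gamma\log n}$ give, for $s\ge0$,
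\[
\P(W>s)\le d\,e^{-(D-\sqrt\gamma+s)^2/(2\gamma)}\le\frac dn\,e^{-s^2/(2\gamma)}.
\]
Thus $\P(W>0)\le d/n$ and $\E W^2=\int_0^\infty2s\,\P(W>s)\,\mathrm{d}s\le2\gamma d/n$. If $Z\notin\K$, then $W>0$, and $|T_L\fh(Z)-f^\star(Z)|\le2L+BW$ by \eqref{eq:growth}. Using $B\sqrt\gamma\le L$, we obtain
\[
R_{\rm out}\le8L^2\,\P(W>0)+2B^2\,\E W^2\le12L^2\,\frac dn.
\]
Together with Step~2, this proves \eqref{eq:main}.

\medskip\noindent\textbf{Step 4: The other two forms.}
Let $\tau>0$ and $\lambda=1\vee\frac{d}{n\tau}$, so that $t=\lambda\tau$. Comparing term by term,
\[
\Cp(d/n)\le\Cp(t)\le\lambda\,\Cp(\tau).
\]
Both inequalities are equalities at $\tau=d/n$, which proves the claim about the minimizer. If $\tau\le1$, then $\Cp(\tau)\ge\sum_mp_m\tau=\tau$, so also $d/n\le\lambda\tau\le\lambda\,\Cp(\tau)$. Now \eqref{eq:tau} follows from \eqref{eq:main}, because $2\sna^2+28L^2\le30(\sna^2\vee L^2)$. Finally, if $0\le\tau\le d/n\le1$, then $t=d/n\le\Cp(d/n)$, and \eqref{eq:main} gives \eqref{eq:opt}. \qed

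\section{Proof of Proposition~\ref{prop:radius}}\label{app:radius}

Fix $\alpha\in(\gamma/2,1)$ and let $d=\lceil n^\alpha\rceil$. Take $X\sim\mathcal N(0,\gamma I_d)$ with no missing value, and $Y=1+G$ with $G\sim\mathcal N(0,1)$ independent of $X$. Assumption~\ref{ass:tail} holds by the Gaussian tail bound $\P(|G|>s)\le e^{-s^2/2}$. As $f^\star=1$, Assumption~\ref{ass:lip} holds with $B=1$. Moreover $\sna=1$, $A_{\F}=0$, $L^2=O(\log n)$ and $\Cp(d/n)=d/n$. At $\tau=d/n$, the right-hand side of \eqref{eq:original} is therefore $O(n^{\alpha-1}\log^2n)$, which tends to zero.

With $\varphi$ the standard normal density, each coordinate of $X$ falls outside $[-D,D]$ with probability
\[
q=\P\big(|G|>1+\sqrt{\gamma\log n}\big)\ge\varphi\big(2+\sqrt{\gamma\log n}\big)=n^{-\gamma/2+o(1)}.
\]
The probability that some training point lies in $\K$ is thus at most
\[
n(1-q)^d\le n\exp\big(-n^{\alpha-\gamma/2+o(1)}\big)\longrightarrow0.
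\]
When none does, $\fh=0$ and its excess risk equals $1$. \qed

\end{document}
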